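\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Bel}{Bel}
\DeclareMathOperator{\Cn}{Cn}
\newcommand{\Mod}[1]{\llbracket #1\rrbracket}
\newcommand{\cc}[2]{[\,#1\,|\,#2\,]}
\newcommand{\IC}[1]{\textup{(IC#1)}}
\newcommand{\ICrel}[1]{\textup{(IC#1$^{\mathrm{rel}}$)}}
\newcommand{\ICcond}[1]{\textup{(IC#1$^{\mathrm{cond}}$)}}
\newcommand{\ICalt}[1]{\textup{(IC#1$_{\mathrm{alt}}$)}}
\newcommand{\ICcalt}[1]{\textup{(IC#1$^{\mathrm{cond}}_{\mathrm{alt}}$)}}
\newcommand{\ICkpp}[1]{\textup{(IC#1$_{\mathrm{KPP}}$)}}

\title{A Short Proof of the Extended Characterization Theorem\\ for Iterated Belief Contraction, with One Postulate Corrected}
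\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Extended Characterization Theorem of Sauerwald, Kern-Isberner and Beierle concerns AGM contraction operators on epistemic states over a finite propositional signature. It states that five groups of syntactic iteration postulates are each equivalent to four conditions on the plausibility orders that represent the operator.

In this article, we prove all these equivalences by one short argument. We show that each of the sixteen syntactic postulates compares the acceptance of a contractional before and after a contraction, and that the postulates differ only in the direction of the comparison and in the contractionals they cover. One choice of contractional then recovers the conditions on the orders, and one distinction of two cases gives the converse. The argument includes the postulates of Konieczny and Pino P\'erez, for which the original proof cites a separate characterization theorem. The implication in the fourth of those postulates has to be reversed with respect to the version printed by Sauerwald et al.; we show that the theorem is false without this correction.
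\end{abstract}

\section{Introduction}\label{sec:intro}

The theory of Alchourr\'on, G\"ardenfors and Makinson (AGM) \cite{AGM} describes a single change of beliefs. For sequences of revisions, Darwiche and Pearl \cite{DP} proposed four postulates and matched them with four conditions on total preorders over worlds. Chopra, Ghose, Meyer and Wong \cite{CGMW} stated the corresponding conditions for contraction and characterized them by postulates in which a contraction is followed by a revision. Konieczny and Pino P\'erez \cite{KPP} found a characterization that speaks about contraction only.

Sauerwald, Kern-Isberner and Beierle \cite{SKB20,SKB22} added further groups of postulates, formulated with a relative equivalence of belief sets and with Bochman's contractionals \cite{Bochman}. Their Extended Characterization Theorem \cite{SKB22} says that these groups, the group of Konieczny and Pino P\'erez and the conditions on preorders are all equivalent. They report that Raidl and Rott obtained closely related results independently (cf.\ \cite{RR}). The proof in \cite{SKB22} proceeds postulate by postulate. It establishes twelve implications separately in an appendix, and takes the remaining equivalence from \cite{KPP}.

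In this article, we give a proof that handles all postulates at once and uses none of these characterization results. The point is that the postulates have a common form. This is least visible for those of Konieczny and Pino P\'erez, which compare whole belief sets; but apart from a trivial case, each of their comparisons only says that one contractional is rejected. After the postulates have been brought into the common form, each direction of the theorem takes a few lines.

One correction is unavoidable. In \cite{SKB22}, the implication in the fourth postulate of Konieczny and Pino P\'erez is printed in the wrong direction, and read literally the theorem is false. We prove it with this implication reversed and with everything else unchanged. We take the wording of these postulates from \cite{SKB22} and make no claim about their wording in \cite{KPP}.

The tools we use are known. Reading off a preorder from formulas with two models or counter-models goes back to Katsuno and Mendelzon \cite{KM}, and is used in \cite{DP,CKM,SKB22}. Passing between pairwise comparisons and sets of minimal worlds is also standard \cite{DP,BC}. What we add is the common form, which allows each of these steps to be carried out only once. For AGM contraction operators over a finite signature, the contributions are:
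\begin{itemize}
\item a common form for the sixteen syntactic and the four relational postulates (Proposition~\ref{prop:form});
\item a self-contained proof of the corrected theorem (Theorem~\ref{thm:main});
\item a proof that the correction is needed (Proposition~\ref{prop:misprint} and Example~\ref{ex:natural}).
\end{itemize}

Section~\ref{sec:background} fixes the setting, and Section~\ref{sec:postulates} lists the postulates. Section~\ref{sec:proof} contains the whole proof of the theorem. Section~\ref{sec:individual} discusses individual postulates, including the corrected one, and Section~\ref{sec:conclusion} concludes.

\section{Background on Logic and Contraction}\label{sec:background}

We work in a propositional language $\mathcal L$ over a non-empty finite signature, with set of worlds $\Omega$. The set of models of a formula or of a set of formulas is written $\Mod{\cdot}$. Since the signature is finite, every set of worlds is $\Mod{\gamma}$ for some $\gamma\in\mathcal L$. For a total preorder $\leq$ on $\Omega$ with strict part $<$, and for $S\subseteq\Omega$, let $\min(S,\leq)=\{x\in S\mid x\leq y\text{ for all }y\in S\}$.

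Let $\mathcal E$ be a set of \emph{epistemic states}. Each $\Psi\in\mathcal E$ has a deductively closed, possibly inconsistent, belief set $\Bel(\Psi)$. We put $\Mod{\Psi}=\Mod{\Bel(\Psi)}$ and write $\Psi\models\gamma$ for $\gamma\in\Bel(\Psi)$, that is, for $\Mod{\Psi}\subseteq\Mod{\gamma}$. In \cite{SKB22}, $\mathcal E$ is assumed to be \emph{unbiased}: every consistent deductively closed set is the belief set of some state. We need this only in Section~\ref{sec:misprint}.

\begin{definition}[\cite{KPP,SKB22}]
An \emph{AGM contraction operator} is a function $\div:\mathcal E\times\mathcal L\to\mathcal E$ such that:
\begin{description}
\item[\normalfont(C1)] $\Bel(\Psi\div\alpha)\subseteq\Bel(\Psi)$
\item[\normalfont(C2)] if $\alpha\notin\Bel(\Psi)$, then $\Bel(\Psi)\subseteq\Bel(\Psi\div\alpha)$
\item[\normalfont(C3)] if $\alpha\not\equiv\top$, then $\alpha\notin\Bel(\Psi\div\alpha)$
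\item[\normalfont(C4)] $\Bel(\Psi)\subseteq\Cn(\Bel(\Psi\div\alpha)\cup\{\alpha\})$
\item[\normalfont(C5)] if $\alpha\equiv\beta$, then $\Bel(\Psi\div\alpha)=\Bel(\Psi\div\beta)$
\item[\normalfont(C6)] $\Bel(\Psi\div\alpha)\cap\Bel(\Psi\div\beta)\subseteq\Bel(\Psi\div(\alpha\land\beta))$
\item[\normalfont(C7)] if $\beta\notin\Bel(\Psi\div(\alpha\land\beta))$, then $\Bel(\Psi\div(\alpha\land\beta))\subseteq\Bel(\Psi\div\beta)$
\end{description}
\end{definition}

\begin{definition}[\cite{DP,SKB22}]
An assignment $\Psi\mapsto{\leq_\Psi}$ of total preorders on $\Omega$ is \emph{faithful} if $x\in\Mod\Psi$ implies $x\leq_\Psi y$ for all $y\in\Omega$, and $x<_\Psi y$ for all $y\notin\Mod\Psi$. It is \emph{contraction-compatible} with $\div$ if, for all $\Psi$ and $\alpha$,
\[
\Mod{\Psi\div\alpha}=\Mod{\Psi}\cup\min(\Mod{\neg\alpha},\leq_\Psi).
\]
\end{definition}

A function $\div:\mathcal E\times\mathcal L\to\mathcal E$ satisfies (C1)--(C7) exactly when some faithful assignment is contraction-compatible with it \cite{KPP}. We use this fact only in Example~\ref{ex:natural}, since the theorem has both the operator and the assignment among its hypotheses. From now on, $\div$ is an AGM contraction operator and $\Psi\mapsto{\leq_\Psi}$ is a faithful assignment contraction-compatible with it.

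Two further notions occur in the postulates. A state $\Psi$ \emph{accepts} the \emph{contractional} $\cc{\chi}{\beta}$, written $\Psi\models\cc{\chi}{\beta}$, if $\Psi\div\beta\models\chi$; otherwise it \emph{rejects} it. Thus
\begin{equation}\label{eq:reject}
\Psi\not\models\cc{\chi}{\beta}\quad\text{if and only if}\quad x\in\Mod{\Psi\div\beta}\text{ for some }x\in\Mod{\neg\chi}.
\end{equation}
Sets of formulas $X$ and $Y$ are \emph{$\delta$-equivalent}, written $X=_\delta Y$, if $\Mod X\cap\Mod\delta=\Mod Y\cap\Mod\delta$.

\section{Postulates for Iterated Contraction}\label{sec:postulates}

We keep the names used in \cite{SKB22}. Each postulate is quantified over all states, formulas and worlds occurring in it.

\paragraph{Relational postulates.} These are the conditions of Chopra et al.\ \cite{CGMW}.
\begin{description}
\item[\normalfont\ICrel1] if $x,y\in\Mod\alpha$, then $x\leq_\Psi y\Leftrightarrow x\leq_{\Psi\div\alpha}y$
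\item[\normalfont\ICrel2] if $x,y\in\Mod{\neg\alpha}$, then $x\leq_\Psi y\Leftrightarrow x\leq_{\Psi\div\alpha}y$
\item[\normalfont\ICrel3] if $x\in\Mod{\neg\alpha}$ and $y\in\Mod\alpha$, then $x<_\Psi y\Rightarrow x<_{\Psi\div\alpha}y$
\item[\normalfont\ICrel4] if $x\in\Mod{\neg\alpha}$ and $y\in\Mod\alpha$, then $x\leq_\Psi y\Rightarrow x\leq_{\Psi\div\alpha}y$
\end{description}
The sixteen postulates that follow are called \emph{syntactic}.

\paragraph{Postulates for beliefs.} Sauerwald et al.\ \cite{SKB22} give four postulates and two alternatives.
\begin{description}
\item[\normalfont\IC1] if $\neg\alpha\models\beta$, then $\Bel(\Psi\div\alpha\div\beta)=_\alpha\Bel(\Psi\div\beta)$
\item[\normalfont\IC2] if $\alpha\models\beta$, then $\Bel(\Psi\div\alpha\div\beta)=_{\neg\beta}\Bel(\Psi\div\beta)$
\item[\normalfont\IC3] if $\gamma\models\beta$, then $\Psi\div\beta\models\alpha\to\gamma\ \Rightarrow\ \Psi\div\alpha\div\beta\models\alpha\to\gamma$
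\item[\normalfont\IC4] if $\gamma\models\beta$, then $\Psi\div\alpha\div\beta\models\neg\alpha\to\gamma\ \Rightarrow\ \Psi\div\beta\models\neg\alpha\to\gamma$
\item[\normalfont\ICalt3] if $\neg\alpha\models\gamma$, then $\Psi\div\beta\models\gamma\ \Rightarrow\ \Psi\div\alpha\div\beta\models\gamma$
\item[\normalfont\ICalt4] if $\alpha\models\gamma$, then $\Psi\div\alpha\div\beta\models\gamma\ \Rightarrow\ \Psi\div\beta\models\gamma$
\end{description}

\paragraph{Postulates for contractionals.} Each of these six has a conditional version \cite{SKB22}.
\begin{description}
\item[\normalfont\ICcond1] if $\neg\alpha\models\beta$, then $\Psi\div\alpha\models\cc{\alpha\to\gamma}{\beta}\Leftrightarrow\Psi\models\cc{\alpha\to\gamma}{\beta}$
\item[\normalfont\ICcond2] if $\alpha\models\beta$, then $\Psi\div\alpha\models\cc{\neg\beta\to\gamma}{\beta}\Leftrightarrow\Psi\models\cc{\neg\beta\to\gamma}{\beta}$
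\item[\normalfont\ICcond3] if $\gamma\models\beta$, then $\Psi\models\cc{\alpha\to\gamma}{\beta}\Rightarrow\Psi\div\alpha\models\cc{\alpha\to\gamma}{\beta}$
\item[\normalfont\ICcond4] if $\gamma\models\beta$, then $\Psi\div\alpha\models\cc{\neg\alpha\to\gamma}{\beta}\Rightarrow\Psi\models\cc{\neg\alpha\to\gamma}{\beta}$
\item[\normalfont\ICcalt3] if $\neg\alpha\models\gamma$, then $\Psi\models\cc{\gamma}{\beta}\Rightarrow\Psi\div\alpha\models\cc{\gamma}{\beta}$
\item[\normalfont\ICcalt4] if $\alpha\models\gamma$, then $\Psi\div\alpha\models\cc{\gamma}{\beta}\Rightarrow\Psi\models\cc{\gamma}{\beta}$
\end{description}

\paragraph{Postulates of Konieczny and Pino P\'erez.} We rename the variables $\gamma,\alpha,\beta$ of \cite{SKB22} to $\alpha,\beta,\gamma$, so that $\alpha$ is again the formula contracted first. For a state $\Phi$, let $I(\Phi)$ abbreviate the inclusion
\[
\Bel(\Phi\div\beta)\subseteq\Bel(\Phi\div(\beta\lor\gamma)).
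\]
\begin{description}
\item[\normalfont\ICkpp1] if $\neg\beta\models\alpha$, then $I(\Psi)\Leftrightarrow I(\Psi\div\alpha)$
\item[\normalfont\ICkpp2] if $\alpha\models\beta$, then $I(\Psi)\Leftrightarrow I(\Psi\div\alpha)$
\item[\normalfont\ICkpp3] if $\neg\gamma\models\alpha$, then $I(\Psi\div\alpha)\Rightarrow I(\Psi)$
\item[\normalfont\ICkpp4] if $\alpha\models\gamma$, then $I(\Psi)\Rightarrow I(\Psi\div\alpha)$
\end{description}
The last line contains the correction: \cite{SKB22} has $I(\Psi\div\alpha)\Rightarrow I(\Psi)$ there (see Section~\ref{sec:misprint}).

\section{Characterization of the Relational Postulates}\label{sec:proof}

We record two properties of a single contraction, rewrite the postulates in a common form, and then prove the theorem.

\subsection{Two Properties of a Single Contraction}

The first property describes the result of a contraction world by world. Its second half is the semantic form of the Levi identity \cite{Levi}.

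\begin{proposition}\label{prop:world}
Let $\Phi$ be a state, $\beta$ a formula, $B=\Mod{\neg\beta}$ and $x\in\Omega$.
\begin{itemize}
\item[\textup{(a)}] If $x\notin B$, then $x\in\Mod{\Phi\div\beta}$ if and only if $x\in\Mod\Phi$.
\item[\textup{(b)}] If $x\in B$, then $x\in\Mod{\Phi\div\beta}$ if and only if $x\leq_\Phi y$ for all $y\in B$.
\end{itemize}
\end{proposition}
\begin{proof}
By compatibility, $x\in\Mod{\Phi\div\beta}$ means that $x\in\Mod\Phi$ or $x\in\min(B,\leq_\Phi)$. For $x\notin B$, the second alternative is impossible. For $x\in B$, the first alternative implies the second by faithfulness.
\end{proof}

The second property turns $I(\Phi)$ into a statement about one contractional. It relates two known ways of comparing formulas by how readily they are given up (cf.\ \cite{GM} and \cite[Definition~4]{SB}).

\begin{proposition}\label{prop:inclusion}
Let $\Phi$ be a state and $\chi=\beta\lor\gamma$. If $\chi\equiv\top$, then $I(\Phi)$ holds. Otherwise, $I(\Phi)$ holds if and only if $\Phi\not\models\cc\chi\beta$.
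\end{proposition}
\begin{proof}
If $\chi\equiv\top$, then $\Mod{\Phi\div\chi}=\Mod\Phi\subseteq\Mod{\Phi\div\beta}$, which gives $I(\Phi)$. Let $\chi\not\equiv\top$. Then $\chi\notin\Bel(\Phi\div\chi)$ by (C3), so $I(\Phi)$ implies $\chi\notin\Bel(\Phi\div\beta)$. The converse is (C7), because $\Bel(\Phi\div\beta)=\Bel(\Phi\div(\beta\land\chi))$ by (C5).
\end{proof}

\subsection{A Common Form for All Postulates}

Fix a state $\Psi$ and a formula $\alpha$; all equivalences below hold for each such pair separately. We write
\[
\Psi'=\Psi\div\alpha,\qquad {\leq}={\leq_\Psi},\qquad {\leq'}={\leq_{\Psi'}},\qquad A=\Mod\alpha,\qquad N=\Mod{\neg\alpha}.
\]
For a contractional $\cc\chi\beta$, we always write $B=\Mod{\neg\beta}$ and $C=\Mod{\neg\chi}$. Figure~\ref{fig:form} assigns a connective $\bowtie_i$ to each number $i\in\{1,2,3,4\}$, and an entry to each postulate.

\begin{figure}[ht]
\centering
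\begin{tabular}{lcccc}
\toprule
 & $i=1$ & $i=2$ & $i=3$ & $i=4$\\
connective $\bowtie_i$ & $\Leftrightarrow$ & $\Leftrightarrow$ & $\Leftarrow$ & $\Rightarrow$\\
\midrule
\ICrel{$i$} & $x,y\in A$ & $x,y\in N$ & $x\in A,\ y\in N$ & $x\in N,\ y\in A$\\
\midrule
\IC{$i$}, \ICcond{$i$} & $B,C\subseteq A$ & $C\subseteq B\subseteq N$ & $B\cap A\subseteq C\subseteq A$ & $B\cap N\subseteq C\subseteq N$\\[0.2em]
\ICalt{$i$}, \ICcalt{$i$} & -- & -- & $C\subseteq A$ & $C\subseteq N$\\[0.2em]
\ICkpp{$i$} & $C\subseteq B\subseteq A$ & $C\subseteq B\subseteq N$ & $C\subseteq B\cap A$ & $C\subseteq B\cap N$\\
\bottomrule
\end{tabular}
\caption{The pairs of worlds and the contractionals covered by each postulate.}\label{fig:form}
\end{figure}

\begin{proposition}\label{prop:form}
For the fixed $\Psi$ and $\alpha$, the postulate \ICrel{$i$} says that
\begin{equation}\label{eq:rel}
x\leq y\quad\bowtie_i\quad x\leq' y
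\end{equation}
for all $x,y$ satisfying its entry in Figure~\ref{fig:form}. Each syntactic postulate with number $i$ says that
\begin{equation}\label{eq:syn}
\Psi\not\models\cc\chi\beta\quad\bowtie_i\quad\Psi'\not\models\cc\chi\beta
\end{equation}
for all $\beta,\chi$ such that $B,C$ satisfy its entry.
\end{proposition}
\begin{proof}
Among the relational postulates only \ICrel3 has changed: we have taken its contrapositive, using totality, and exchanged $x$ and $y$. For the others, put $D=\Mod{\neg\gamma}$, which can be any set of worlds. By \eqref{eq:reject}, statement \eqref{eq:syn} depends on $\chi$ only through $C$.

\emph{Postulates for contractionals.} By contraposition, each of them has the form \eqref{eq:syn}. In the order in which they are listed, their preconditions are
\[
B\subseteq A,\quad B\subseteq N,\quad B\subseteq D,\quad B\subseteq D,\quad D\subseteq A,\quad D\subseteq N,
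\]
and $C$ is, respectively, $A\cap D$, $B\cap D$, $A\cap D$, $N\cap D$, $D$ and $D$. As $D$ varies, we get exactly the stated entries.

\emph{Postulates for beliefs.} The last four are their conditional versions with the definition of acceptance written out. The same holds for \IC1 and \IC2 once we note that two belief sets are $\delta$-equivalent exactly when they contain the same formulas $\delta\to\gamma$. Indeed, $\Phi\models\delta\to\gamma$ means $\Mod\Phi\cap\Mod\delta\subseteq\Mod\gamma$, and $\Mod\gamma$ is arbitrary.

\emph{Postulates of Konieczny and Pino P\'erez.} Put $\chi=\beta\lor\gamma$, so that $C=B\cap D$. The preconditions are $B\subseteq A$, $B\subseteq N$, $D\subseteq A$ and $D\subseteq N$, which give the stated entries, and the conclusion is $I(\Psi)\bowtie_i I(\Psi')$. If $C\neq\emptyset$, this is \eqref{eq:syn} by Proposition~\ref{prop:inclusion}. If $C=\emptyset$, both inclusions are true and both sides of \eqref{eq:syn} are false, so the conclusion and \eqref{eq:syn} both hold.
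\end{proof}

\subsection{Extended Characterization Theorem}

\begin{theorem}[{\cite{SKB22}}, with \ICkpp4 corrected]\label{thm:main}
Over a finite signature, let $\div$ be an AGM contraction operator and let $\Psi\mapsto{\leq_\Psi}$ be a faithful assignment contraction-compatible with $\div$. The following groups of postulates are equivalent:
\begin{itemize}
\item[\textup{(a)}] \ICrel1--\ICrel4;
\item[\textup{(b)}] \IC1--\IC4;
\item[\textup{(c)}] \ICcond1--\ICcond4;
\item[\textup{(d)}] \IC1, \IC2, \ICalt3 and \ICalt4;
\item[\textup{(e)}] \ICcond1, \ICcond2, \ICcalt3 and \ICcalt4;
\item[\textup{(f)}] \ICkpp1--\ICkpp4, as stated in Section~\ref{sec:postulates}.
\end{itemize}
\end{theorem}
\begin{proof}
Each of (b)--(f) contains one syntactic postulate of each number $i$. So it is enough to show that every syntactic postulate with number $i$ implies \ICrel{$i$} and follows from (a). Fix $\Psi$ and $\alpha$, and read the postulates as in Proposition~\ref{prop:form}.

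\smallskip
\emph{From a syntactic postulate to \ICrel{$i$}.} Let $x,y$ satisfy the relational entry of column $i$, and choose $\beta,\chi$ with
\[
B=\{x,y\}\qquad\text{and}\qquad C=\{x\}.
\]
These sets satisfy every syntactic entry of column $i$; note that $B\cap A=C$ for $i=3$, and $B\cap N=C$ for $i=4$. By \eqref{eq:reject} and Proposition~\ref{prop:world}(b), a state $\Phi$ rejects $\cc\chi\beta$ exactly when $x\leq_\Phi y$. Hence this instance of \eqref{eq:syn} is \eqref{eq:rel}.

\smallskip
\emph{From \textup{(a)} to a syntactic postulate.} Let $B,C$ satisfy an entry of column $i$. Then $C\subseteq A$ for $i\in\{1,3\}$, and $C\subseteq N$ for $i\in\{2,4\}$. By \eqref{eq:reject}, statement \eqref{eq:syn} follows once we show, for every $x\in C$, that
\begin{equation}\label{eq:point}
x\in\Mod{\Psi\div\beta}\quad\bowtie_i\quad x\in\Mod{\Psi'\div\beta}.
\end{equation}

Suppose $x\notin B$, which excludes $i=2$. By Proposition~\ref{prop:world}(a), the two sides of \eqref{eq:point} say $x\in\Mod\Psi$ and $x\in\Mod{\Psi'}$. By compatibility, $\Mod\Psi\subseteq\Mod{\Psi'}\subseteq\Mod\Psi\cup N$. So the left side implies the right side, which settles $i=4$, and they are equivalent for $x\in A$, which settles $i\in\{1,3\}$.

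Suppose $x\in B$. By Proposition~\ref{prop:world}(b), the two sides say that $x\leq y$ for all $y\in B$, and that $x\leq' y$ for all $y\in B$. So it suffices to have \eqref{eq:rel} for each $y\in B$. If $x$ and $y$ are both in $A$ or both in $N$, as is always the case for $i\in\{1,2\}$, then \ICrel1 or \ICrel2 even gives an equivalence. Otherwise $i\in\{3,4\}$, the pair $x,y$ satisfies the relational entry of column $i$, and \eqref{eq:rel} is \ICrel{$i$}.
\end{proof}

The proof allows the groups to be mixed: any selection of one syntactic postulate of each number is equivalent to (a).

\section{Results on Individual Postulates}\label{sec:individual}

The proof of Theorem~\ref{thm:main} does not depend on this section.

\subsection{One-to-One Correspondence}

It is also shown in \cite{SKB22} that the postulates in (a) and (b) correspond one by one. This needs only a small addition, which follows the argument of Darwiche and Pearl for their third and fourth postulates \cite{DP}.

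\begin{proposition}\label{prop:single}
Under the hypotheses of Theorem~\ref{thm:main}, \IC{$i$} is equivalent to \ICrel{$i$} for each $i\in\{1,2,3,4\}$.
\end{proposition}
\begin{proof}
The proof of Theorem~\ref{thm:main} derives \ICrel{$i$} from \IC{$i$} alone, and for $i\in\{1,2\}$ it derives \IC{$i$} from \ICrel{$i$} alone.

Assume \ICrel3, let $B\cap A\subseteq C\subseteq A$, and let $x\in C\cap\Mod{\Psi'\div\beta}$. We need a world in $C\cap\Mod{\Psi\div\beta}$. If $x\notin B$, then $x$ is such a world, by the first case above. If $x\in B$, pick $y\in\min(B,\leq)\subseteq\Mod{\Psi\div\beta}$. If $y\in A$, then $y\in C$ and we take $y$. If $y\in N$, then $x\leq' y$ by Proposition~\ref{prop:world}(b), hence $x\leq y$ by \ICrel3. Thus $x\in\min(B,\leq)$, and we take $x$. For $i=4$, exchange $A$ with $N$, $\Psi$ with $\Psi'$, and $\leq$ with $\leq'$.
\end{proof}

\subsection{The Direction of the Fourth Postulate of Konieczny and Pino P\'erez}\label{sec:misprint}

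In our notation, the version of \ICkpp4 printed in \cite{SKB22} reads
\begin{equation}\label{eq:printed}
\text{if }\alpha\models\gamma\text{, then }I(\Psi\div\alpha)\Rightarrow I(\Psi).
\end{equation}

\begin{proposition}\label{prop:misprint}
If $\mathcal E$ is unbiased, then every AGM contraction operator violates \eqref{eq:printed}.
\end{proposition}
\begin{proof}
Take a variable $a$ and a state $\Psi$ with $\Bel(\Psi)=\Cn(a)$, and let $\alpha=\gamma=a$ and $\beta=\bot$. By Proposition~\ref{prop:inclusion}, $I(\Phi)$ means $\Phi\div\bot\not\models a$. So $I(\Psi\div a)$ holds by (C3) and (C1), whereas $I(\Psi)$ fails by (C2).
\end{proof}

The relational postulates, in contrast, are satisfiable. A known example is natural contraction \cite{RNO}.

\begin{example}\label{ex:natural}
Let $\mathcal E$ be the set of all total preorders on $\Omega$. Let $\leq_\Psi$ be $\Psi$ itself, and let $\Bel(\Psi)$ consist of the formulas true throughout $\min(\Omega,\leq_\Psi)$. This set of states is unbiased. Obtain $\Psi\div\alpha$ by making $K=\Mod\Psi\cup\min(N,\leq)$ the lowest layer and keeping the order among the other worlds. The assignment is faithful and contraction-compatible, so $\div$ is an AGM contraction operator.

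The set $K\cap A$ is empty or equals $\min(A,\leq)$, and $K\cap N=\min(N,\leq)$. Hence the order within $A$ and within $N$ is unchanged, which gives \ICrel1 and \ICrel2. Now let $x\in N$ and $y\in A$ with $x\leq y$. If $y\in K$, then $x,y\in\Mod\Psi$, and they are tied in both orders. If $y\notin K$, then either $x\in K$ and $x<'y$, or $x\notin K$ and their comparison is unchanged. This gives \ICrel3 and \ICrel4.
\end{example}

The operator of Example~\ref{ex:natural} satisfies statement (a) of Theorem~\ref{thm:main} and violates \eqref{eq:printed}. So the theorem is false with \eqref{eq:printed} in place of \ICkpp4.

\section{Conclusion}\label{sec:conclusion}

We proved the Extended Characterization Theorem for AGM contraction operators over a finite signature, after reversing one misprinted implication. The proof also explains why so many groups of postulates describe the same operators. Each group covers the contractionals that compare two worlds, so it implies the relational postulates. No group covers more contractionals than group (e), and for those the relational postulates can be applied world by world. The argument needs neither consistency of belief sets nor any assumption on which epistemic states exist.

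\end{document}
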